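\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{model}{Model}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Possible influences of rationality levels on local stability of heterogeneous Cournot oligopolies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies what the rationality levels of firms can do to the local stability of a Cournot equilibrium. Any number of firms may use gradient adjustment, local monopolistic approximation (LMA), naive best replies, or perfect foresight. We say that rationality backfires if giving perfect foresight to one more firm destroys stability. We prove that when identical naive firms, or identical LMA firms, are made rational one at a time at a regular equilibrium, the number of backfires is at most the number of firms with upward-sloping best replies. For the inverse demand $S^{-\alpha}$ and quadratic costs, this leads to a complete classification: a sequence of stable and unstable outcomes occurs in some market if and only if it has at most $\lceil\alpha\rceil$ backfires. In the same class, all $(3^n)!$ rankings of the stability regions of the rationality profiles of $n$ firms occur once $\alpha>(3^n-3)/2$, for suitable costs and suitable gradient rivals. In contrast, no fixed $\alpha$ produces all rankings for all $n$. Finally, in this class a backfire requires a gradient player exactly when $\alpha\le1$, which settles a precise form of a conjecture of Li and Jiang.

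Key Words: rationality level; heterogeneous oligopoly; isoelastic demand; quadratic cost; stability region
\end{abstract}

\section{Introduction}

Whether oligopolists find their equilibrium depends on what they know. Theocharis \cite{Theocharis} observed that firms replying to their rivals' past outputs may fail to converge even in a linear market, and Puu \cite{Puu} showed that two such firms can generate chaos under an isoelastic demand. Firms that all have perfect foresight reach the equilibrium at once. It is therefore natural to expect a market to become more stable as its firms become more rational.

The evidence on this expectation is mixed. Hommes et al.\ \cite{HOT} found that rational firms can raise the number of competitors at which instability begins. Bischi et al.\ \cite{BNS} found that the local monopolistic approximation (LMA), which uses less information than the naive best reply, can be more stable than it. Cavalli and Naimzada \cite{CN} compared all three levels in duopolies. For markets of arbitrary size, Cavalli et al.\ \cite{CNP} showed that a larger fraction of rational firms can be destabilizing when these firms have higher costs, so that the equilibrium changes with the fraction. Particular mixtures of several rules were treated in \cite{TEXA,Li}.

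Li and Jiang \cite{LJ}, building on \cite{LS}, isolated the effect of rationality. They fixed a duopoly with unit-elastic demand and quadratic costs, let the first firm follow the gradient rule, and changed only the level of the second. By symbolic computation they showed that a rational firm gives the smallest stability region, an LMA firm a larger one, and a naive firm the largest. They conjectured that the gradient mechanism is responsible and left the explanation open. Their result raises the question studied here. With costs held fixed, which relations between rationality and stability are possible, and what feature of the market decides this?

We consider local stability with any number of firms and show that the decisive feature is the number of \emph{dominant} firms, meaning those with upward-sloping best replies. Let a group of identical naive firms, or of identical LMA firms, become rational one at a time, and call each passage from stability to instability a \emph{backfire}. At a regular equilibrium of any smooth market, there are at most as many backfires as dominant firms (Theorem \ref{thm:bound}). For the inverse demand $S^{-\alpha}$ and quadratic costs, a sequence of outcomes occurs in some market if and only if it has at most $\lceil\alpha\rceil$ backfires (Theorem \ref{thm:scen}).

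For these isoelastic markets we then compare stability regions, taken as sets of adjustment speeds at fixed costs. If $\alpha>(3^n-3)/2$, every ranking of the $3^n$ rationality profiles of $n$ firms occurs for suitable costs and suitable gradient rivals with unequal speeds (Theorem \ref{thm:rank}). In particular, with four gradient rivals in place of one, the demand and cost specification of \cite{LJ} produces all six rankings of the three levels. On the other hand, each fixed $\alpha$ excludes some rankings when $n$ is large, even if the firms differ and the number of rivals is unrestricted (Theorem \ref{thm:no}). Lastly, a backfire requires a gradient player if and only if $\alpha\le1$ (Theorem \ref{thm:grad}). Read as a claim of necessity, the conjecture of \cite{LJ} thus holds for their demand curve and fails for every less elastic one in the family.

The rank-one form of the characteristic polynomial that we use is standard in oligopoly theory \cite{BCKS}. The idea that the sign of strategic interaction governs the impact of sophisticated agents goes back to Haltiwanger and Waldman \cite{HW}. Following roots across the stability boundary is the D-decomposition method of control theory, where the number of stability intervals has been bounded in terms of the order of the system \cite{GP,BMM}, and where crossings have been prescribed to obtain two given intervals \cite{BS}. Our bound does not depend on the order, and our construction attains it under the constraints of a Cournot market.

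Section 2 sets up the models. Section 3 bounds the number of backfires and shows that this bound is the only restriction in isoelastic markets. Section 4 treats rankings of stability regions and the role of gradient players. Section 5 gives examples that can be checked by hand, and Section 6 concludes.

\section{Models}

There are $N\ge2$ firms. Firm $i$ produces $x_i(t)$ in period $t$, total output is $S=\sum_ix_i$, and the inverse demand $p$ and the costs $C_i$ are twice continuously differentiable. The marginal profit of firm $i$ is
$$\varphi_i(x)=p(S)+x_ip'(S)-C_i'(x_i).$$
Each firm follows one of the four rules of \cite{LJ}. A \emph{gradient} player (G) sets
$$x_i(t+1)=x_i(t)+\delta\nu_i\,x_i(t)\,\varphi_i(x(t)),$$
where $\nu_i>0$ is its relative speed and $\delta>0$ is a common parameter. A \emph{boundedly rational}, or naive, player (B) plays a best reply to its rivals' outputs of period $t$. An \emph{LMA} player (L) chooses the output $x$ that maximizes
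$$x\,\bigl[p(S(t))+p'(S(t))(x-x_i(t))\bigr]-C_i(x).$$
A \emph{rational} player (R) plays a best reply to its rivals' current outputs, so several rational players solve their first-order conditions jointly. Near an equilibrium, the last three rules are understood as the local solutions of the first-order conditions.

At a positive Nash equilibrium, put
$$s_i=\frac{x_i}{S},\qquad d_i=C_i''-p',\qquad a_i=-\frac{p'+x_ip''}{d_i}.$$

\begin{model}[regular market]
A regular market is a market with a positive Nash equilibrium at which $p'<0$, all $d_i>0$, and
\begin{equation}\label{eq:reg}
1+\sum_{i\in I}a_i>0\quad\text{for every set $I$ of firms.}
\end{equation}
\end{model}

For a single firm, \eqref{eq:reg} is the second-order condition. For a set $I$ of rational firms, it lets the implicit function theorem determine their joint reply. The best reply of firm $i$ has slope $-a_i/(1+a_i)$, and we call the firm \emph{dominant} if $a_i<0$.

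\begin{model}[$\alpha$-market]
For $\alpha>0$, an $\alpha$-market has $p(S)=S^{-\alpha}$, costs $C_i(x_i)=c_ix_i^2$ with $c_i>0$, and $N>\alpha$ firms.
\end{model}

The market of \cite{LJ} has $\alpha=1$ and $N=2$. In an $\alpha$-market, marginal revenue decreases in own output while it is positive and never becomes positive again, so the first-order conditions are sufficient. They read $s_i=1/(\alpha+2c_iS^{1+\alpha})$ and give a unique positive equilibrium. Conversely, any shares $s_i\in(0,1/\alpha)$ with sum $1$ arise, with $S=p=1$, from the costs $c_i=(1/s_i-\alpha)/2$. Direct substitution gives $d_i=p/x_i$ and
\begin{equation}\label{eq:a}
a_i=a(s_i),\qquad a(s)=\alpha s\bigl(1-(1+\alpha)s\bigr),\qquad -s_i<a_i<\alpha s_i.
\end{equation}
Hence every $\alpha$-market is regular. A firm is dominant exactly when its share exceeds $\bar s=1/(1+\alpha)$, so there are at most $\lceil\alpha\rceil$ dominant firms.

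The rules define a map on the outputs of the non-rational firms. We call the equilibrium \emph{stable} if all eigenvalues of the Jacobian matrix lie in the open unit disk, or if all firms are rational, and \emph{unstable} otherwise. Now fix the market and the rules of all but $n$ firms. A \emph{profile} $\ell\in\{R,B,L\}^n$ assigns levels to these $n$ firms, and its \emph{stability region} $D(\ell)$ is the set of $\delta>0$ for which the equilibrium is stable. The equilibrium itself is the same for all profiles.

\section{Analysis of Local Stability}

\subsection{The characteristic polynomial}

Let $\hat x_i$ and $\hat S$ be deviations from the equilibrium of a regular market. The linear part of $\varphi_i$ is $-d_i(\hat x_i+a_i\hat S)$, and all four rules linearize to
\begin{equation}\label{eq:lin}
\tau_i\bigl(\hat x_i(t+1)-\hat x_i(t)\bigr)=-\bigl(\hat x_i(t)+a_i\hat S(t)\bigr),
\end{equation}
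with $\tau_i$ given in Table \ref{tab:tau}.

\begin{table}[htbp]
\centering
\caption{The Coefficient $\tau_i$ for the Four Rules}
\label{tab:tau}
\begin{tabular}{|l|c|c|c|c|}\hline
 & R & B & L & G\\ \hline
regular market & $0$ & $1+a_i$ & $1-p'/d_i$ & $1/(\delta\nu_ix_id_i)$\\ \hline
$\alpha$-market & $0$ & $1+a_i$ & $1+\alpha s_i$ & $1/(\delta\nu_ip)$\\ \hline
\end{tabular}
\end{table}

Put $A=1+\sum_{i=1}^Na_i>0$, and let $A_R>0$ be $1$ plus the sum of $a_i$ over the rational firms. Let $\mathcal N$ be the set of non-rational firms, $\mathbf a=(a_i)_{i\in\mathcal N}$ and $T=\operatorname{diag}(\tau_i)_{i\in\mathcal N}$. Eliminating the rational firms gives $A_R\hat S=\sum_{i\in\mathcal N}\hat x_i$. The Jacobian matrix $J$ therefore satisfies
$$I-J=T^{-1}\bigl(I+\mathbf a\mathbf 1^{\top}/A_R\bigr),\qquad (I-J)^{-1}=\bigl(I-\mathbf a\mathbf 1^{\top}/A\bigr)T.$$
An eigenvalue $z$ of $J$ corresponds to the eigenvalue $\xi=1/(1-z)$ of the last matrix, and $|z|<1$ means $\re\xi>1/2$. The determinant formula for a rank-one perturbation gives the following.

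\begin{lemma}\label{lem:char}
Let $b_i=a_i\tau_i$ and
$$\Psi(\xi)=A+\sum_{i\in\mathcal N}\frac{b_i}{\xi-\tau_i}=1+\sum_{i=1}^N\frac{a_i\,\xi}{\xi-\tau_i},\qquad \chi(\xi)=\frac{\Psi(\xi)}{A}\prod_{i\in\mathcal N}(\xi-\tau_i).$$
The equilibrium is stable if and only if all roots of the monic polynomial $\chi$ satisfy $\re\xi>1/2$.
\end{lemma}

Thus making a firm rational deletes one term from the first sum and leaves $A$ unchanged.

If no firm is dominant, $\chi$ is the characteristic polynomial of the symmetric matrix $T-\mathbf v\mathbf v^\top/A$, where $\mathbf v=(\sqrt{b_i})_{i\in\mathcal N}$. Its eigenvalues exceed $1/2$ exactly when $\tau_i>1/2$ on $\mathcal N$ and $\Psi(1/2)>0$. Moreover, for $p''\ge0$ the value of $\tau_i$ under L is at least its value under B, which is at least $1$. We obtain a variant of the classical criterion for concave oligopolies \cite{BCKS}.

\begin{proposition}\label{prop:none}
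In a regular market without dominant firms, the equilibrium is stable if and only if $\tau_i>1/2$ for all $i\in\mathcal N$ and $\sum_{i=1}^Na_i/(2\tau_i-1)<1$. If also $p''\ge0$, then $D(B)\subseteq D(L)\subseteq D(R)$ for each single firm, whatever rules its rivals use.
\end{proposition}

\subsection{Counting backfires}\label{sec:count}

We need a classical form of Descartes' rule of signs \cite{Karlin}. Consider $F(u)=\sum_ie_i(u+v_i)^{-k}$ with nonzero $e_i$ and increasing $v_i\ge0$. If the $e_i$ have one sign, $F$ has no positive zero. Otherwise take $\mu$ strictly between two adjacent $v_i$ at which the sign changes. Then
$$\bigl((u+\mu)^kF\bigr)'=k(u+\mu)^{k-1}\sum_ie_i(v_i-\mu)(u+v_i)^{-k-1},$$
and the new coefficients have one sign change fewer. Rolle's theorem and induction yield the rule.

\begin{lemma}\label{lem:desc}
Let $k\ge1$ and $0\le v_1<v_2<\cdots$. A finite sum $\sum_ie_i(u+v_i)^{-k}$ that is not identically zero has at most as many positive zeros as the sequence $(e_i)$ has sign changes.
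\end{lemma}

Take a regular market with $m$ dominant firms, and in it a group of $n$ identical firms, that is, firms with the same cost function and equilibrium output. Let $k$ of them be rational and the other $n-k$ all use B, or all use L. The outcomes, stable or unstable, for $k=0,\dots,n$ form the \emph{scenario} of the group. A \emph{backfire} is an index $k$ with stability at $k$ and instability at $k+1$. We show that there are at most $m$ backfires.

Let $a$ and $\tau$ be the coefficients of a non-rational member of the group. If $a<0$, then $m\ge n$ and the claim is trivial. If $a=0$, a change of $k$ only changes the number of factors $\xi-\tau$ in $\chi$, and $\tau\ge1$, so there is no backfire. Assume therefore that $a>0$, which implies $\tau>1$. Let $O$ be the set of non-rational firms outside the group, and define
$$f(\xi)=(\xi-\tau)\Bigl(A+\sum_{i\in O}\frac{b_i}{\xi-\tau_i}\Bigr),\qquad P_g(\xi)=\bigl(f(\xi)+g\bigr)\prod_{i\in O}(\xi-\tau_i).$$
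With $g_k=(n-k)a\tau$ we have $A\chi=(\xi-\tau)^{n-k-1}P_{g_k}$, so the roots of $P_{g_k}$ decide stability.

We first move the stability boundary into general position. Choose $\sigma\in(1/2,\tau/2)$ so close to $1/2$ that all roots of $P_{g_k}$ satisfy $\re\xi>\sigma$ for every stable $k$. We may require the line $\re\xi=\sigma$ to avoid the $\tau_i$ and the zeros of $f'$. By Sard's theorem we may also require it to be transversal to the curve $\im f=0$. This means that $\re f'\ne0$ at every point of the line where $f$ is real. On this line,
\begin{equation}\label{eq:E}
\im f(\sigma+\ii y)=yE(y^2),\qquad E(u)=A+\sum_{i\in O}\frac{b_i(\tau-\tau_i)}{u+(\tau_i-\sigma)^2}.
\end{equation}

Let $k$ be a backfire, and let $\gamma$ be the largest $g\in[g_{k+1},g_k]$ for which $P_g$ has a root with $\re\xi\le\sigma$. Then $g_{k+1}<\gamma<g_k$ and $f(\sigma+\ii y)=-\gamma$ for some $y\ge0$. In particular, different backfires give different values of $y$. As $g$ increases from $\gamma$, this root moves with velocity $-1/f'$ and enters the half-plane $\re\xi>\sigma$. Hence
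$$\frac{d}{dy}\im f(\sigma+\ii y)=\re f'(\sigma+\ii y)<0.$$
So $E$ is negative just to the right of $y^2$ and, if $y>0$, positive just to the left. Also $E(u)\to A>0$ as $u\to\infty$. Consequently, $K$ backfires force at least $2K-1$ positive zeros of $E$.

To bound the number of zeros, put $\lambda_i=\tau_i/(\tau+\tau_i-2\sigma)$, which lies in $(0,1)$ because $\tau>2\sigma$. Since $(\tau-\sigma)^2-(\tau_i-\sigma)^2=(\tau-\tau_i)(\tau+\tau_i-2\sigma)$, we have
$$\frac{E(u)}{u+(\tau-\sigma)^2}=\frac{A-\sum_{i\in O}\lambda_ia_i}{u+(\tau-\sigma)^2}+\sum_{i\in O}\frac{\lambda_ia_i}{u+(\tau_i-\sigma)^2}.$$
The first numerator is at least $1+\sum_{a_i<0}a_i$, which is positive by \eqref{eq:reg}. Thus at most $m$ numerators are negative, also after terms with equal denominators are merged. By Lemma \ref{lem:desc}, $E$ has at most $2m$ positive zeros. Therefore $2K-1\le2m$, and we have proved our first main result.

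\begin{theorem}\label{thm:bound}
In a regular market with $m$ dominant firms, the scenario of a group of identical B firms, or of identical L firms, has at most $m$ backfires. This holds for any number of other firms, with any of the four rules and any speeds.
\end{theorem}

\subsection{A family of rational functions}

The converse rests on a construction in one complex variable. For $m\ge1$, let $\mathcal R_m$ be the set of functions
$$r(w)=\sum_{k=1}^{2m+1}\frac{\beta_k}{w-\omega_k}$$
with distinct real poles, $m$ negative residues and $m+1$ positive residues. For $h>0$ the function $h+r$ has $2m+1$ zeros. Let $X_r(h)$ be their smallest real part, and call $h$ \emph{simple for $r$} if the zeros with this real part are simple. Our aim is to control $X_r$ at $2m+1$ values of $h$.

Given $\rho>0$ and $u_1,\dots,u_{2m}>0$, set $\omega_k=k\rho$ and define $\beta_k$ by
$$q(u)=\prod_{j=1}^{2m}(u-u_j),\qquad \Delta(u)=\prod_{k=1}^{2m+1}(u+\omega_k^2),\qquad \frac{q(u)}{\Delta(u)}=\sum_{k=1}^{2m+1}\frac{\beta_k}{u+\omega_k^2}.$$
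Since $q(-\omega_k^2)>0$, the sign of $\beta_k$ is $(-1)^{k-1}$. Thus $r\in\mathcal R_m$, and
\begin{equation}\label{eq:imr}
\im r(\ii y)=-\,y\,q(y^2)/\Delta(y^2).
\end{equation}

\emph{Step 1: a base point.} Let all $u_j=1$, so that $r(\ii)$ is real. Integrating partial fractions gives
\begin{align*}
-r(0)&=\sum_k\frac{\beta_k}{\omega_k}=\frac2\pi\int_0^\infty\frac{(y^2-1)^{2m}}{\Delta(y^2)}\,dy>0,\\
r(0)-r(\ii)&=-\sum_k\frac{\beta_k}{\omega_k(1+\omega_k^2)}=\frac2\pi\,G(\rho),\qquad G(\rho)=\int_0^\infty\frac{(y^2-1)^{2m-1}}{\Delta(y^2)}\,dy.
\end{align*}
Splitting the last integral at $y=1$ and using monotone convergence, we find that $G(\rho)\to-\infty$ as $\rho\to0$ and $\rho^{4m+2}G(\rho)\to+\infty$ as $\rho\to\infty$. So $G(\rho_*)=0$ for some $\rho_*$. The function $\psi(y)=-\partial_\rho\log\Delta(y^2)$ is strictly increasing in $y>0$, and therefore
\begin{equation}\label{eq:G}
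G'(\rho_*)=\int_0^\infty\frac{(y^2-1)^{2m-1}}{\Delta(y^2)}\bigl(\psi(y)-\psi(1)\bigr)\,dy>0.
\end{equation}
From now on the parameters $(\rho,u_1,\dots,u_{2m})$ are near the base point $(\rho_*,1,\dots,1)$. We multiply each $r$ by the positive constant that makes $\re r(\ii)=-1$, so \eqref{eq:imr} holds up to a positive factor. The function $r_*$ at the base point satisfies $r_*(0)=r_*(\pm\ii)=-1$. For $m=1$, for instance, it is $\frac1{w-1}-\frac{10}{w-2}+\frac{15}{w-3}$.

\emph{Step 2: the zeros of $1+r_*$.} The function $\im r_*$ is harmonic in the quadrant $\re w<0<\im w$ and vanishes at infinity. It is zero on the negative real axis and nonpositive on the positive imaginary axis by \eqref{eq:imr}. By the maximum principle it is negative inside the quadrant. Hence $1+r_*$ has no zero there or in the mirror image. It also follows that $r_*'\le0$ on the negative axis, so $r_*>r_*(0)=-1$ there. In view of \eqref{eq:imr}, the only zeros with $\re w\le0$ are $0$ and $\pm\ii$.

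Formula \eqref{eq:imr} gives $r_*'(0)<0$ and $\re r_*'(\ii)=0$. Hopf's boundary lemma at $w=\ii$ gives $\im r_*'(\ii)>0$. Thus $r_*'(\ii)=\ii\kappa$ with $\kappa>0$, and the three zeros are simple.

For parameters near the base point and $h$ near $1$, these zeros continue to a real zero $w_0(h)$ of $h+r$, a unique zero $w_1(h)$ in a small square centered at $\ii$, and its conjugate. The other zeros stay to the right of them. So $h$ is simple for $r$ and
$$X_r(h)=\min\{w_0(h),\ \re w_1(h)\}.$$
Zeros move with velocity $-1/r'$ as $h$ varies. After shrinking the neighborhoods, we may therefore assume that $w_0$ and $\im w_1$ are strictly increasing in $h$, and also that $\im r'>0$ on the square.

\emph{Step 3: placing the crossings.} Let $H(v)=-\re r(\ii\sqrt v)$ and consider the map
$$(\rho,u_1,\dots,u_{2m})\longmapsto(z_0,z_1,\dots,z_{2m})=\bigl(H(0),H(u_1),\dots,H(u_{2m})\bigr).$$
It sends the base point to $(1,\dots,1)$. Since $H(1)=1$ for all parameters, at the base point the only nonzero partial derivative of $z_j$, for $j\ge1$, is $\partial z_j/\partial u_j=\kappa/2$. Also $\partial z_0/\partial\rho\ne0$ by \eqref{eq:G}. The map is thus a local diffeomorphism. There is an open interval $W\ni1$, on which the conclusions of Step 2 hold, such that any $z_0<z_1<\dots<z_{2m}$ in $W$ are attained.

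Take the corresponding $r$. By \eqref{eq:imr}, $r(\ii\sqrt{u_j})$ is real, so $w_0(z_0)=0$ and $w_1(z_j)=\ii\sqrt{u_j}$ for $j\ge1$. Hence $w_0(h)$ has the sign of $h-z_0$. Write $w_1(h)=x+\ii y$. The mean value theorem gives $0=\im r(\ii y)+x\im r'(\zeta)$ for some $\zeta$ in the square, so $x$ has the sign of $q(y^2)$. As $y$ increases with $h$, this is the sign of $\prod_{j\ge1}(h-z_j)$.

\emph{Step 4: ordering the values.} For this $r$ we have $X_r(z_j)=0$ for every $j$. The minimum is attained only at $\zeta_0=0$ if $j=0$, and only at $\pm\zeta_j=\pm\ii\sqrt{u_j}$ if $j\ge1$. These $4m+1$ points are distinct. Now move the residues and poles of $r$ with real velocities $\dot\beta_k$ and $\dot\omega_k$. The velocity of $r$ is
$$\dot r(w)=\sum_k\Bigl(\frac{\dot\beta_k}{w-\omega_k}+\frac{\beta_k\dot\omega_k}{(w-\omega_k)^2}\Bigr),$$
which can be any real polynomial of degree at most $4m+1$ divided by $\prod_k(w-\omega_k)^2$. Given real numbers $\gamma_0,\dots,\gamma_{2m}$, interpolation therefore lets us arrange $\dot r(\zeta_j)=-\gamma_jr'(\zeta_j)$ for all $j$. The zero $\zeta_j$ of $z_j+r$ then moves with velocity $\gamma_j$. If the $\gamma_j$ are distinct, a small step orders the values $X_r(z_j)$ in the same way. We collect these findings.

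\begin{lemma}\label{lem:r}
For each $m\ge1$ there is an open interval $W\ni1$ such that the following hold for all $z_0<\dots<z_{2m}$ in $W$.
\begin{enumerate}
\item[(a)] For some $r\in\mathcal R_m$, every $h\in W$ is simple, $X_r(h)<0$ if $h<z_0$ or $h\in\bigcup_{j=1}^m(z_{2j-1},z_{2j})$, and $X_r(h)>0$ at all other points of $W\setminus\{z_0,\dots,z_{2m}\}$.
\item[(b)] For every strict ordering of the indices $0,\dots,2m$, there is $r\in\mathcal R_m$ for which all $z_j$ are simple and the values $X_r(z_j)$ are so ordered.
\end{enumerate}
\end{lemma}

\subsection{Realization by gradient players}

We now build a given $r\in\mathcal R_m$ into an $\alpha$-market, where $m=\lceil\alpha\rceil$. Note that $0<1-m\bar s\le\bar s$. Let firms $1,\dots,n$ have positive shares with
\begin{equation}\label{eq:small}
s_1+\dots+s_n<\min\{1-m\bar s,\ 1/(4\alpha)\},
\end{equation}
and put $s_0=1-m\bar s-\sum_{i=1}^ns_i$. All of $s_0,\dots,s_n$ lie in $(0,\bar s)$, where $0<a(s)<1/4$. Hence $\sum_{i=0}^na(s_i)<1/2$ by \eqref{eq:a}. To a profile $\ell$ of firms $1,\dots,n$ we attach the number
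\begin{equation}\label{eq:h}
h(\ell)=1-a(s_0)-\sum_{i=1}^n\frac{a(s_i)}{2\tau_i-1}>\frac12.
\end{equation}

For small $\eps>0$ add $2m+1$ gradient players, called the core. The $k$-th of them has relative speed $1/(\frac12+\eps\omega_k)$ and a share $s$ with $a(s)=2\eps\beta_k$. We take this share near $0$ if $\beta_k>0$ and slightly above $\bar s$ if $\beta_k<0$. It depends smoothly on $\eps$ because $a'(0)=\alpha$ and $a'(\bar s)=-\alpha$. One more gradient player, firm $0$, has $\nu_0=1$ and the remaining share $s_0+O(\eps)$. This defines an $\alpha$-market with $p=1$. In it, $\tau_0=1/\delta$, and the core has the coefficients $(\frac12+\eps\omega_k)/\delta$. Lemma \ref{lem:char} gives
\begin{equation}\label{eq:zoom}
\Psi(\xi)=\Phi(\xi)+(1+2\eps w)\,r(w),\qquad \xi=\frac{\frac12+\eps w}{\delta},\qquad \Phi(\xi)=1+\sum_{i=0}^n\frac{a_i\,\xi}{\xi-\tau_i}.
\end{equation}

Two facts will be used. First, for $\delta\le1$ each of $\tau_0,\dots,\tau_n$ is $0$ or at least $1$, so $|\xi/(\xi-\tau_i)|\le1$ when $\re\xi\le1/2$. For small $\eps\ge0$ it follows that
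\begin{equation}\label{eq:Phi}
|\Phi(\xi)|\ge1/2\qquad(\re\xi\le1/2,\ \delta\le1).
\end{equation}
Second, the coefficients of $\chi$ extend continuously to $1/\delta\ge0$ and $\eps\ge0$, and at $\eps=0$ we have $\chi=(\xi-\frac1{2\delta})^{2m+1}\chi_0$ for a polynomial $\chi_0$. At $\delta=1$, all roots of $\chi_0$ satisfy $\re\xi>1/2$ by \eqref{eq:Phi}.

Fix a profile for which $h(\ell)$ is simple for $r$. We determine $D(\ell)$ in three ranges of $\delta$.

\emph{Speeds near $1$.} As $(\delta,\eps)\to(1,0)$, the expression \eqref{eq:zoom} times $\prod_k(w-\omega_k)$ tends to $(h(\ell)+r(w))\prod_k(w-\omega_k)$. On bounded sets of $w$ it is analytic in $w$ and smooth in $(\delta,\eps)$. Its zeros near those of $h(\ell)+r$ give the $2m+1$ roots of $\chi$ that tend to $1/2$, while the other roots tend to those of $\chi_0$. So there is $\eta\in(0,1)$ such that, for $|\delta-1|\le\eta$ and $0<\eps\le\eta$, stability is equivalent to
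$$\delta-2\eps X(\delta,\eps)<1,$$
where $X(\delta,\eps)$ is the smallest real part of these zeros $w$. By simplicity, $X$ is a minimum of finitely many smooth functions if $\eta$ is small. It is therefore Lipschitz, and $X(1,0)=X_r(h(\ell))$. For small $\eps$ the left side is strictly increasing in $\delta$ and equals $1$ at a single point $\delta(\ell)=1+2\eps X_r(h(\ell))+o(\eps)$.

\emph{Speeds $\delta\le1-\eta$.} For small $\eps$, each core coefficient $\tau$ is at least $(1+\eta)/2$, so $|\xi/(\xi-\tau)|\le2+1/\eta$ when $\re\xi\le1/2$. On this half-plane the core contributes $O(\eps)$ to $\Psi$, uniformly in $\xi$ and $\delta$. By \eqref{eq:Phi}, the equilibrium is stable.

\emph{Speeds $\delta\ge1+\eta$.} Here $1/\delta$ lies in the compact interval $[0,1/(1+\eta)]$. By uniform continuity of the roots, for small $\eps$ the polynomial $\chi$ has a root close to $1/(2\delta)\le1/(2+2\eta)$, uniformly in $\delta$. The equilibrium is unstable.

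\begin{lemma}\label{lem:embed}
Let $m=\lceil\alpha\rceil$ and $r\in\mathcal R_m$, and assume \eqref{eq:small}. For all small $\eps>0$ there is an $\alpha$-market in which firms $1,\dots,n$ have the given shares and face $2m+2$ gradient players, such that
$$D(\ell)=(0,\delta(\ell)),\qquad \delta(\ell)=1+2\eps X_r(h(\ell))+o(\eps)$$
for every profile $\ell$ with $h(\ell)$ simple for $r$.
\end{lemma}

As $s_1,\dots,s_n\to0$, every $h(\ell)$ tends to $h_*=1-a(1-m\bar s)>0$. For small shares, all ratios $h(\ell)/h_*$ therefore lie in the interval $W$ of Lemma \ref{lem:r}. Since $X_{h_*r}(h)=X_r(h/h_*)$, the two lemmas can be combined by applying Lemma \ref{lem:embed} to $h_*r$.

Let a sequence of $n+1$ outcomes with at most $m$ backfires be given. Give firms $1,\dots,n$ one common small share, and let $h_k$ be the value \eqref{eq:h} when $k$ of them are rational. Then $h_0<\dots<h_n$. We choose the $z_j$ in $W$, different from all $h_k/h_*$, as follows. Place $z_0$ just below the point $h_k/h_*$ of the first stable entry, or above all these points if no entry is stable. Each later maximal run of unstable entries begins with a backfire. Enclose the $j$-th such run, and no other entry, in $(z_{2j-1},z_{2j})$. Place unused pairs farther to the right. By Lemmas \ref{lem:r}(a) and \ref{lem:embed}, the market with $\delta=1$ and small $\eps$ has exactly the given outcomes. Together with Theorem \ref{thm:bound}, this proves the classification.

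\begin{theorem}\label{thm:scen}
Let $\alpha>0$ and $n\ge1$. A sequence of $n+1$ outcomes is the scenario of a group of $n$ identical B firms in some $\alpha$-market if and only if it has at most $\lceil\alpha\rceil$ backfires. The same holds for L firms. The rivals of the group can be taken to be $2\lceil\alpha\rceil+2$ gradient players.
\end{theorem}

In these markets each unstable outcome has an eigenvalue of modulus greater than $1$. The scenario therefore survives small changes of all costs and speeds.

\section{Comparison of Stability Regions}

A \emph{ranking} is a list $\ell^1,\dots,\ell^K$ of distinct profiles. A market \emph{realizes} it if $D(\ell^1)\subsetneq\dots\subsetneq D(\ell^K)$. For $c_1\ne c_2$, the duopoly of \cite{LJ} realizes $R,L,B$.

\subsection{Rankings that occur}

Let $m=\lceil\alpha\rceil$. Under R, B and L, the $i$-th term of the sum in \eqref{eq:h} equals
$$-a(s_i),\qquad \frac{a(s_i)}{1+2a(s_i)},\qquad \frac{a(s_i)}{1+2\alpha s_i},$$
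respectively. These are three different rational functions vanishing at $0$. So for $\ell\ne\ell'$ the difference $h(\ell)-h(\ell')$ is a nonzero rational function of $(s_1,\dots,s_n)$, and there are arbitrarily small shares for which all $h(\ell)$ are distinct. Given a ranking of $K\le2m+1$ profiles, complete the points $h(\ell^j)/h_*$ to a set of $2m+1$ points of $W$. Lemma \ref{lem:r}(b) puts the values of $X_r$ in the required order, and Lemma \ref{lem:embed} transfers this order to the thresholds $\delta(\ell^j)$.

For identical firms, the same argument applies to $h_0<\dots<h_n$ if $n\le2m$. If $n\ge2m+1$, consider a ranking that lists all odd $k$ before all even $k$. In a market realizing it, some $\delta$ would be stable exactly for even $k$. That gives at least $m+1$ backfires, contrary to Theorem \ref{thm:bound}.

\begin{theorem}\label{thm:rank}
Let $\alpha>0$ and $n\ge1$.
\begin{enumerate}
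\item[(a)] Every ranking of at most $2\lceil\alpha\rceil+1$ profiles in $\{R,B,L\}^n$ is realized by an $\alpha$-market in which the $n$ firms face $2\lceil\alpha\rceil+2$ gradient players and the ranked regions are intervals $(0,\delta(\ell))$. In particular, all $(3^n)!$ rankings of all profiles occur if $\alpha>(3^n-3)/2$. For $n=1$, all six occur for every $\alpha$.
\item[(b)] Let the $n$ firms be identical, with $k$ of them rational and the rest all B, or all L. Every ranking of $k=0,\dots,n$ is realized by some $\alpha$-market if and only if $n\le2\lceil\alpha\rceil$.
\end{enumerate}
\end{theorem}

\subsection{Rankings that a fixed demand excludes}

Theorem \ref{thm:bound} concerns identical firms. One might hope that unequal firms, facing enough rivals, produce every ranking under a single demand curve. We show that they do not.

Fix $\alpha$, and put $m=\lceil\alpha\rceil$ and $M=8m+13$. Suppose that in some $\alpha$-market, at some $\delta$, there are $n$ firms with the following \emph{parity property}: in every profile in $\{B,R\}^n$, changing the level of any one firm changes the outcome. We derive a contradiction when $n$ is large in terms of $m$ alone. Write $\theta_i=\tau_i-1/2$. For the $n$ firms, $\tau_i$, $\theta_i$ and $b_i$ denote the values under B.

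\emph{Step 1: selecting firms.} At most $m$ of the $n$ firms have $a_i<0$. None has $a_i=0$, since its level would not matter. The rest have $b_i>0$ and $1/2<\theta_i<3/2$. By Theorem \ref{thm:bound}, at most $2m+1$ of them are identical. As $a(s)$ is quadratic, at most $4m+2$ share a value of $\theta_i$.

Choose firms with distinct $\theta_i$ and number them in increasing order of $\theta_i$. By the monotone subsequence theorem and Ramsey's theorem for two-colorings of triples \cite{ES}, for large $n$ we can retain as many firms as we wish such that $b_i$ is monotone and the comparison of $b_i|\theta_j-\theta_i|$ with $b_k|\theta_k-\theta_j|$ has the same outcome for all $i<j<k$. After reversing the numbering if necessary, $\theta_i$ is strictly monotone, $b_i$ is monotone, and
\begin{equation}\label{eq:ramsey}
b_i|\theta_j-\theta_i|\ge b_k|\theta_k-\theta_j|\qquad(i<j<k).
\end{equation}
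Let $Z$ consist of the last $2M+4$ retained firms, and let $Y$ consist of $2000\cdot6000^M|Z|$ earlier ones. Make the rest of the $n$ firms rational.

Let $\theta^{(1)}$ and $\theta^{(2)}$ be the values of $\theta_i$ for the first and last members of $Z$. For $j=1,2$ put $e_{ij}=\pm b_i(\theta_i-\theta^{(j)})$, with one common sign chosen so that $e_{ij}>0$ on $Y$. Then
\begin{equation}\label{eq:e}
e_{k1}\le0\le e_{k2},\qquad (e_{k1},e_{k2})\ne(0,0),\qquad |e_{kj}|\le e_{ij}\qquad(i\in Y,\ k\in Z).
\end{equation}
For $j=1$ the last inequality follows from \eqref{eq:ramsey}. For $j=2$ it is clear if $b_i$ is nonincreasing or if $k$ is the last member $l$ of $Z$. Otherwise,
$$b_k|\theta_l-\theta_k|\le b_l|\theta_l-\theta_k|\le b_i|\theta_k-\theta_i|\le b_i|\theta_l-\theta_i|.$$

Next we define sets $Y=Y_{M+1}\supset Y_M\supset\dots\supset Y_1$ with sums $\Sigma_{\lambda j}=\sum_{i\in Y_\lambda}e_{ij}$. Split $Y_{\lambda+1}$ into $6000$ parts of equal size. For each $j$, fewer than $2000$ parts carry more than $1/2000$ of $\Sigma_{\lambda+1,j}$. Let $Y_\lambda$ be a part that does so for neither $j$. Since $|Y_1|=2000|Z|$, we obtain
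\begin{equation}\label{eq:levels}
\Sigma_{\lambda+1,j}\ge2000\,\Sigma_{\lambda j},\qquad \Sigma_{1j}\ge2000\sum_{k\in Z}|e_{kj}|.
\end{equation}

\emph{Step 2: crossings.} Let $O$ be the set of non-rational firms outside $Y\cup Z$. For weights $\pi\in[0,1]^{Y\cup Z}$ put
$$\Psi_\pi(\xi)=A+\sum_{i\in O}\frac{b_i}{\xi-\tau_i}+\sum_{i\in Y\cup Z}\frac{\pi_ib_i}{\xi-\tau_i},\qquad P_\pi=\Psi_\pi\prod_{i\in O\cup Y\cup Z}(\xi-\tau_i).$$
At a vertex of the cube, the roots of $P_\pi$ decide the stability of the profile in which $\pi_i=1$ means B and $\pi_i=0$ means R. On \emph{path $\lambda$}, we keep $\pi_i=1$ on $Y_\lambda$ and $\pi_i=0$ on $Y\setminus Y_\lambda$, and raise the weights in $Z$ from $0$ to $1$ one after another.

By the parity property, every edge of the path contains a point at which $P_\pi$ has a root with $\re\xi=1/2$. Alternate edges give $M+2$ distinct such points. The value $P_\pi(1/2)$ is an affine function of $\sum\pi_ib_i/\theta_i$, which strictly increases along the path, and it is nonzero at a stable vertex. So it vanishes at most once. Each path thus has $M+1$ \emph{crossings} $(\pi,u)$, with distinct $\pi$, such that $u>0$ and $\Psi_\pi(\frac12+\ii\sqrt u)=0$.

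Multiply this equation by $\ii\sqrt u-\theta^{(j)}$ and take imaginary parts, as in \eqref{eq:E}. At each crossing we get $F_j(u)=T_j^\pi(u)$ for $j=1,2$, where, with the sign chosen above,
$$F_j(u)=\pm\Bigl(A+\sum_{i\in O}\frac{b_i(\theta^{(j)}-\theta_i)}{u+\theta_i^2}\Bigr),\qquad T_j^\pi(u)=\sum_{i\in Y\cup Z}\frac{\pi_ie_{ij}}{u+\theta_i^2}.$$

\emph{Step 3: the shapes of the two sides.} Let $\mu\in\{1/8,\,3\}$. The derivative of $(u+\mu)F_j$ is, up to sign,
$$A+\sum_{i\in O}\frac{b_i}{\theta^{(j)}+\theta_i}\cdot\frac{\bigl((\theta^{(j)})^2-\theta_i^2\bigr)(\theta_i^2-\mu)}{(u+\theta_i^2)^2}.$$
Here $\theta^{(j)}+\theta_i>0$ because $\theta_i>-1/2$. Merged and ordered by $\theta_i^2$, the coefficients have at most $2m+2$ sign changes. One more differentiation and Lemma \ref{lem:desc} show that the displayed function has at most $2m+3$ positive zeros. Hence $(0,\infty)$ splits into at most $4(2m+3)+1=M$ intervals, on each of which all four functions $(u+\mu)F_j$ are strictly monotone.

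For $i\in Y\cup Z$ we have $1/4<\theta_i^2<9/4$, so $(u+3)/(u+\theta_i^2)\in(1,12)$. The derivative $(\theta_i^2-\mu)/(u+\theta_i^2)^2$ of $(u+\mu)/(u+\theta_i^2)$ is positive for $\mu=1/8$ and negative for $\mu=3$. For two such firms, the ratio of these derivatives is at most $17\cdot81<2000$. By \eqref{eq:levels}, the terms from $Y_\lambda$ outweigh those from $Z$, and on path $\lambda$ we have
\begin{equation}\label{eq:T}
\tfrac12\Sigma_{\lambda j}\le(u+3)T_j^\pi\le13\,\Sigma_{\lambda j},\qquad \bigl((u+3)T_j^\pi\bigr)'<0<\bigl((u+\tfrac18)T_j^\pi\bigr)'.
\end{equation}

\emph{Step 4: the contradiction.} Each path has two crossings whose values of $u$ lie in one of the $M$ intervals. There are $M+1$ paths, so two paths $\lambda<\lambda'$ use the same interval $U$ in this way. By \eqref{eq:levels} and \eqref{eq:T}, the positive value of $(u+3)F_j$ at a crossing of path $\lambda'$ is more than $24$ times its value at a crossing of path $\lambda$. Since $1<(u+3)/(u+\frac18)<24$, all four functions $(u+\mu)F_j$ are larger at the former crossing. They are therefore all increasing on $U$ or all decreasing on $U$.

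Let $(\pi,u)$ and $(\tilde\pi,\tilde u)$ be the two crossings of path $\lambda$ in $U$, with $\pi\le\tilde\pi$ and $\pi\ne\tilde\pi$. Both $F_j$ are positive between $u$ and $\tilde u$. By \eqref{eq:T}, used with $\mu=3$ in the increasing case and $\mu=1/8$ in the decreasing case, the ratios $F_1/T_1^\pi$ and $F_2/T_2^\pi$ are strictly monotone there in the same direction. Both equal $1$ at $u$. So at $\tilde u$ they are both greater than $1$, both less than $1$, or both equal to $1$.

However, their values at $\tilde u$ are $T_j^{\tilde\pi}(\tilde u)/T_j^\pi(\tilde u)$. By \eqref{eq:e}, the first is at most $1$, the second is at least $1$, and they are not both equal to $1$. This contradiction rules out the parity property.

If a market realized a ranking of $\{B,R\}^n$ that lists all profiles with an odd number of rational firms first, the parity property would hold at some $\delta$. We conclude as follows.

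\begin{theorem}\label{thm:no}
For every $\alpha>0$ there is an integer $n(\alpha)$ such that no $n\ge n(\alpha)$ firms of an $\alpha$-market have the parity property, whatever their costs and whatever the number, costs, rules and speeds of their rivals. Hence, for such $n$, some rankings of $\{B,R\}^n$ are realized by no $\alpha$-market. By Theorem \ref{thm:rank}, a set of exponents $\alpha$ realizes all rankings for all $n$ if and only if it is unbounded.
\end{theorem}

\subsection{The role of gradient players}

By Proposition \ref{prop:none}, gradient players cannot make rationality harmful unless some firm is dominant. It remains to decide whether they are needed at all.

Let $\alpha\le1$, and suppose that there is no gradient player. Then $\tau_i=0$ or $\tau_i\ge1+a_i$ for each $i$, so $|1+a_i+\tau_i(z-1)|\ge1+a_i$ whenever $|z|\ge1$. If such a $z$ were an eigenvalue, \eqref{eq:lin} would give a nonzero vector $\hat x$ with
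$$(1+a_i)|\hat x_i|\le|a_i|\sum_{j\ne i}|\hat x_j|\quad\text{for all }i.$$
For an index maximizing $|\hat x_i|/s_i$, this implies $(1+a_i)s_i\le|a_i|(1-s_i)$. For either sign of $a_i$ it follows that $|a_i|\ge s_i$, contrary to \eqref{eq:a}. So the equilibrium is stable.

Now let $\alpha>1$, and choose $\gamma$ with
$$\tfrac12(\alpha-1/\alpha)<\gamma<\min\{\alpha-1,\ \alpha/2\}.$$
Give firm $1$ a share just below $1/\alpha$. Divide the rest equally among many small firms, of which a fraction close to $\gamma/(\alpha-1)$ use B and the others R. In the limit, $a_1=-1/\alpha$ and $A=\alpha-1/\alpha$, and the small B firms have $\tau_i=1$ and $\sum a_i=\gamma$. We disregard the roots of $\chi$ equal to the common $\tau_i$ of these firms, which tend to $1$.

If firm $1$ is rational, the remaining root tends to $1-\gamma/A<1/2$. If it uses B or L, then $\tau_1$ tends to $1-1/\alpha$ or $2$. In the variable $w=\xi-1/2$, the remaining two roots then tend to those of
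$$Aw^2-(\alpha\tau_1-\gamma)\,w+\tfrac14\bigl[(2\tau_1-1)(\alpha-2\gamma)+1/\alpha\bigr].$$
Here $\alpha\tau_1\ge\alpha-1>\gamma$. The constant term is positive because $2\tau_1-1>-1$ and $0<\alpha-2\gamma<1/\alpha$. Both roots thus have positive real part. All these inequalities are strict, so they hold in finite markets close to the limit.

\begin{theorem}\label{thm:grad}
If $\alpha\le1$, the equilibrium of every $\alpha$-market without gradient players is stable. If $\alpha>1$, there is an $\alpha$-market without gradient players whose equilibrium is stable when firm $1$ uses B or L and unstable when it uses R. Hence backfires in $\alpha$-markets require a gradient player if and only if $\alpha\le1$.
\end{theorem}

\section{Numerical Examples}

The construction of Section 3 uses small parameters, and the thresholds it produces lie close together. The following two examples show backfires at ordinary market shares. In both, $S=p=1$.

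First take the demand of \cite{LJ} and four firms with $c_1=3/14$ and $c_2=c_3=c_4=9/2$. The shares are $(0.7,0.1,0.1,0.1)$, so $a_1=-0.28$, the other $a_i$ equal $0.08$, and $A=0.96$. Firms $1$ and $2$ are gradient players with $\delta\nu_1=30/13$ and $\delta\nu_2=15/7$. Of the identical firms $3$ and $4$, let $k$ be rational and the rest use B. Table \ref{tab:ex} lists $\chi$, up to a positive factor, in the variable $v=30\xi-15$. Stability means that all roots satisfy $\re v>0$.

\begin{table}[htbp]
\centering
\caption{A Four-Firm Market with Unit-Elastic Demand}
\label{tab:ex}
\begin{tabular}{|c|l|c|}\hline
$k$ & polynomial & stable\\ \hline
$0$ & $(5v-87)(120v^3-1395v^2+1226v+165)$ & no\\ \hline
$1$ & $120v^3-1719v^2+254v-483$ & yes\\ \hline
$2$ & $24v^2+9v+13$ & no\\ \hline
\end{tabular}
\end{table}

The first cubic has a negative root. The second passes the Routh--Hurwitz test in $-v$ because $1719\cdot254>120\cdot483$. The quadratic has complex roots with negative real part. Thus the market is stable when exactly one of two identical firms is rational. The first rational firm removes an eigenvalue below $-1$, and the second pushes a complex pair out of the unit disk.

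Next take $\alpha=2$, one firm with $c_1=1/9$, and eleven B firms with $c_i=9$. The shares are $0.45$ and $0.05$, and $A=1.62$. Ten roots of $\chi$ equal $1.085$. If firm $1$ uses B, the other two satisfy $1.62w^2-0.4487w+0.113875=0$ with $w=\xi-1/2$, so the equilibrium is stable. If firm $1$ is rational, the remaining root is $\xi=1.085\cdot0.685/1.62<0.46$, so the equilibrium is unstable. This backfire involves no gradient player.

\section{Concluding Remarks}

The differing comparisons of rationality levels in the literature cannot be reconciled by a universal ranking, since isoelastic demand and quadratic costs already produce every ranking. What does hold in general is a counting law. At a regular equilibrium, making identical naive or LMA firms rational destroys local stability at most once per dominant firm, and in $\alpha$-markets the resulting bound $\lceil\alpha\rceil$ is the only restriction. This also places the finding of Li and Jiang. Under unit-elastic demand and quadratic costs, rationality can do harm only if there is a gradient player and some firm holds more than half of the market. In a duopoly with unequal costs, the second condition always holds.

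All our results concern local stability, and we do not know whether a similar law governs global convergence. The value of $n(\alpha)$ obtained from Ramsey's theorem is also very large. Its true order of growth, which is at least logarithmic in $\alpha$ by Theorem \ref{thm:rank}, remains open.

\end{document}
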